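# Mixing Times for Bayesian Model Averaging in Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The gIVBMA procedure of Steiner and Steel lets the data decide which variables are instruments, using a Gibbs sampler driven by conditional Bayes factors. We ask how long this sampler must run when different groups of instruments suggest different treatment effects. For the Gaussian model with the benchmark prior and any number of treatments, we find the exact power of the sample size $n$. It is set by an integer $D$, the number of overidentifying restrictions that must be given up to pass between competing effects. The mixing time has order $n^{1+D/2}$ if $D\ge1$, and order $n$ up to logarithms if $D=0$. With one treatment, a second-largest group of $p_2\ge2$ agreeing instruments gives order $n^{(p_2+1)/2}$. No change of model proposal improves this rate. However, moving the endogeneity coefficient into the outcome block and allowing global proposals makes the mixing time polylogarithmic.

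## 1 Introduction

When some instrumental variables (IV) may be invalid, several treatment effects can explain the data equally well, each with its own set of instruments. Bayesian model averaging weighs these explanations, provided that the algorithm visits them. Karl and Lenkoski (2012) proposed a Gibbs sampler that updates the outcome and treatment models through conditional Bayes factors. Steiner and Steel (2025) developed it into gIVBMA and proved that these Bayes factors are consistent.

Their proof holds the conditioning parameters at the true values. It therefore applies equally to every observationally equivalent parameter, so the Bayes factors tend to confirm whichever explanation the chain currently holds. This raises the question of how many sweeps the chain needs to replace one set of instruments by another.

We answer it with matching bounds for the systematic-scan sampler, with all parameters unknown and any bounded starting value. The endogeneity coefficient moves in steps of size $n^{-1/2}$, which costs a factor $n$. Each overidentifying restriction abandoned along the way costs a further $\sqrt n$. We also show how to remove both factors without changing the posterior.

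We know of no earlier mixing bounds for these samplers. The closest work is Kitagawa and Kuang (2025), who bound the spectral gap of local samplers from above when equivalent modes separate or likelihood ridges lengthen, and who propose moves between equivalent parameters. Beskos et al. (2018) obtain diffusion limits for random-walk Metropolis on a single ridge, which explains the factor $n$. Here the ridges have different dimensions and polynomially different masses, and their intersections determine the exponent. Yang et al. (2016) show, for high-dimensional regression, that selection consistency need not imply fast mixing.

Several ingredients are known. The plurality rule is due to Guo et al. (2018), and Mei et al. (2026) describe its multivariate form through hyperplanes. Moment selection criteria and marginal likelihoods are known to reward overidentifying restrictions (Andrews, 1999; Chib et al., 2018). Our integer $D$ is a critical height in the sense of simulated annealing (Holley and Stroock, 1988). Handling the treatment effect and the endogeneity coefficient jointly, given the first stage, is a device used by Hahn et al. (2018).

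Section 2 presents the model and Section 3 the prior and sampler. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 The sampling model

### 2.1 Model specification

There are $n$ observations of an outcome $y$, of $l$ treatments $X$ and of $p$ candidate instruments or covariates $Z$. Let $\iota$ be a vector of ones, $U=[\iota:X:Z]$ and $V=[\iota:Z]$. The Gaussian gIVBMA model is
$$
X=V\Lambda+H,\qquad y\mid X\sim N(U\rho+Ha,\ sI_n),
$$
where the rows of $H$ are independent $N(0,\Omega)$. The vector $\rho=(\alpha,\tau,\beta)$ contains the intercept, the treatment effect and the direct effects of $Z$. The last $p$ rows of $\Lambda$ form the first-stage matrix $\Delta$. In terms of the structural covariance matrix, $\Omega=\Sigma_{xx}$, $s=\sigma_{y|x}$ and $a=\Sigma_{xx}^{-1}\Sigma_{yx}^\top$.

An outcome model $L\subseteq\{1,\dots,p\}$ sets $\beta_j=0$ for $j\notin L$. A treatment model $M$ sets the row $\Delta_j=0$ for $j\notin M$.

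Stars denote true values. These, $p$ and $l$ are fixed, and $V^\top V/n$ tends to a positive definite matrix. We assume
$$
\Delta^*\ne0,\qquad \beta^*\notin\operatorname{col}(\Delta^*).\tag{1}
$$
Thus some candidate is relevant, and no value of $\tau$ allows all $p$ candidates to be excluded from the outcome equation.

### 2.2 Identification and the barrier

Any $\tau$ reproduces the true distribution if we take $a=a^*-(\tau-\tau^*)$ and $\beta=\beta^*-\Delta^*(\tau-\tau^*)$. The candidates that can then be excluded, and the resulting degree of overidentification, are
$$
J(\tau)=\{j:\beta_j^*=\Delta_j^*(\tau-\tau^*)\},\qquad d(\tau)=|J(\tau)|-\operatorname{rank}\Delta^*_{J(\tau)}.
$$
The **barrier** $D$ is the smallest integer $D\ge0$ such that any $\tau,\tau'\in\mathbb R^l$ are joined by a continuous path on which
$$
d\ \ge\ \min\{d(\tau),d(\tau')\}-D.
$$
We assume neither a plurality rule nor general position of the rows of $\Delta^*$.

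## 3 Prior specification and posterior inference

The coefficient priors are
$$
\rho_L\sim N\big(0,\,g_Ls(U_L^\top U_L)^{-1}\big),\qquad \Lambda_M\sim MN\big(0,\,g_M(V_M^\top V_M)^{-1},\,\Omega\big).
$$
Unless stated otherwise $g_L=g_M=n$, which is the benchmark prior for large $n$. The priors on $s$ and $\Omega$ are independent inverse Gamma and inverse Wishart with fixed parameters, and $a\mid s\sim N(0,\omega I_l)$. Taking $\omega=s$ covers the inverse Wishart prior on $\Sigma$, and a constant $\omega$ gives the Cholesky-based prior. Each pair $(L,M)$ has a fixed positive prior probability. Let $\mu$ be the posterior.

One sweep of the gIVBMA sampler has three steps.

1. Propose flipping a uniformly chosen indicator of $L$. Accept or reject by Metropolis–Hastings with $\rho$ integrated out. Then draw $\rho$ from its full conditional.
2. Do the same for $M$ and $\Lambda$.
3. Draw $(a,s,\Omega)$ from full conditionals: jointly under the inverse Wishart prior, and one at a time under the Cholesky-based prior.

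The covariance updates displayed by Steiner and Steel omit the dependence of the two $g$-priors on $(s,\Omega)$. We use the exact full conditionals, as their Algorithm 1 prescribes, so that $\mu$ is invariant.

Let $\mathcal K_R$ be the set of states, in any model, for which $\rho,\Lambda,a,s,s^{-1},\Omega,\Omega^{-1}$ have norm at most $R$. Define $t_{\rm mix}$ as the first sweep at which the chain is within total variation distance $\eta$ of $\mu$ from every start in $\mathcal K_R$.

## 4 Mixing time of gIVBMA

Fix $\eta\in(0,1/2)$, $\zeta>0$ and a sufficiently large $R$. Each theorem asserts that there are constants $c,C>0$ such that, for all large $n$, its bounds hold with probability at least $1-\zeta$ over the data.

### 4.1 The conditional Bayes factor sampler

**Theorem 1.** *The gIVBMA sampler satisfies*
$$
c\,n^{1+D/2}\ \le\ t_{\rm mix}\ \le\ C\,n^{1+D/2}+n(\log n)^C.
$$
*In particular, $t_{\rm mix}\asymp n^{1+D/2}$ whenever $D\ge1$.*

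*Proof.* See Sections S.3 and S.4. ∎

Better moves in model space do not help.

**Theorem 2.** *The lower bound of Theorem 1 holds for every sampler whose sweep consists of the Gibbs update containing $a$ in Step 3 and any $\mu$-invariant kernels that leave $a$ unchanged. It also holds with hyper-$g/n$ priors on $g_L,g_M$ and a shifted Exponential prior on the degrees of freedom of the covariance prior.*

*Proof.* See Section S.3. ∎

This includes the ideal sampler that draws both models and all other parameters exactly, given $a$.

### 4.2 A blocked sampler

Given $\Lambda$, the matrix $H$ is a set of ordinary regressors with coefficient $a$. Integrating out both $\rho$ and $a$ gives the conditional marginal likelihood
$$
N\big(y;\ 0,\ s(I_n+g_LP_{U_L})+\omega HH^\top\big),\tag{2}
$$
where $P_{U_L}$ projects onto the columns of $U_L$. Evaluating it amounts to a conjugate regression with $l$ extra columns.

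The **blocked sampler** first runs $\lceil(\log n)^2\rceil$ ordinary sweeps. After that, Step 1 proposes $L'$ from a fixed symmetric kernel $q$ with $q(L,L)>0$ for all $L$. It accepts or rejects using (2) and draws $(\rho,a)$ jointly. Step 2 is unchanged, and Step 3 draws only $s$ and $\Omega$.

**Theorem 3.** *For the blocked sampler:*

- *if the moves allowed by $q$ are exactly the single flips, then $t_{\rm mix}\asymp n^{D/2}$ for $D\ge1$, and $t_{\rm mix}\le(\log n)^C$ for $D=0$;*
- *if $q(L,L')>0$ for all $L,L'$, then $t_{\rm mix}\le(\log n)^C$ for every $D$.*

*Proof.* See Section S.5. ∎

When $D\ge1$, both changes are therefore needed:

| | Single flips | Global proposals |
|---|---|---|
| $a$ in the covariance block | $\asymp n^{1+D/2}$ | $\ge c\,n^{1+D/2}$ |
| $a$ in the outcome block | $\asymp n^{D/2}$ | $\le(\log n)^C$ |

## 5 Examples

### 5.1 Invalid instruments with one treatment

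For $l=1$, group the relevant candidates by the ratio $\beta_j^*/\Delta_j^*$, with group sizes $p_1\ge p_2\ge\cdots$. The function $d$ exceeds its minimum by $p_i-1$ at the effect suggested by group $i$, and is minimal elsewhere. If $p_2\ge2$, then $D=p_2-1$ and
$$
t_{\rm mix}\asymp n^{(p_2+1)/2}.
$$
Slow mixing can also make a run look more robust than the posterior it targets.

**Corollary 1.** *Let $l=1$, with $p_0\ge1$ valid and relevant instruments and a larger group of invalid ones. Start the gIVBMA sampler from the posterior conditional on the true models. If $T=o(n^{(p_0+1)/2})$, the draw of $\tau$ at sweep $T$ converges in probability to $\tau^*$. Yet the posterior probability of some fixed neighbourhood of $\tau^*$ tends to zero in probability.*

*Proof.* See Section S.3. ∎

The design in Section 6.1 of Steiner and Steel has group sizes $(7,3)$ or $(6,4)$. Its mixing times have order $n^2$ and $n^{5/2}$, and Corollary 1 applies to the second case. These limits do not show that their simulation results are inaccurate. The false effect in that design lies far in the tail of the prior, which may dominate at $n\le500$.

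### 5.2 Multiple endogenous variables

For $l=2$, each relevant candidate supports a line of effects. The numbers of lines through the leading effects no longer determine the rate. Take $k\ge2$ and compare two designs with $4k+1$ candidates.

In the first, all lines have different directions. Of these, $2k+1$ pass through $\tau^*$, the other $2k$ pass through a false effect, and none passes through both. Then $D=2k-2$ and $t_{\rm mix}\asymp n^k$.

In the second, four groups of $k$ candidates each shift only one treatment, and their four lines bound a rectangle. The last line passes through the corner $\tau^*$ and no other corner. The truth and its nearest rivals again lie on $2k+1$ and $2k$ lines. But the chain can now follow the sides of the rectangle, where $d=k-1$. Hence $D=k-1$ and $t_{\rm mix}\asymp n^{(k+1)/2}$.

## 6 Conclusion

The running time of gIVBMA is governed by the overidentifying restrictions that separate competing effects. A conjugate change of blocking, combined with global proposals, removes its polynomial dependence on $n$.

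Some questions remain open. Our bounds differ by a logarithmic factor when $D=0$. The upper bounds cover Gaussian models with fixed hyperparameters. We have also not tracked the dependence on $p$, which may be exponential for uninformed global proposals.

# Supplementary Material

## S.1 Notation

Put $\varepsilon=n^{-1/2}$, $\lambda=\log n$ and $\langle a\rangle=1+|a|$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

The likelihood depends only on the reduced form
$$
\theta=(b,\pi,\Lambda,s,\Omega),\qquad b=\tau+a,\qquad \pi=(\alpha,\beta)-\Lambda a.
$$
Let $\hat\theta$ be its unrestricted maximiser. Since $\sqrt n(\hat\theta-\theta^*)$ is tight, it suffices to treat datasets with $|\hat\theta-\theta^*|\le K\varepsilon$ for a fixed $K$. Constants are uniform over these datasets, and $n$ is large. The eigenvalues of $U^\top U/n$ then lie in $[c,C]$, and $H^\top H\succeq n\hat\Omega\succeq cnI$ for every $\Lambda$.

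With $\psi(A)=\operatorname{tr}(A-I)-\log\det A$, the likelihood is proportional to $e^{-n\ell}$, where
$$
2\ell=\frac{|X(b-\hat b)+V(\pi-\hat\pi)|^2}{ns}+\psi(\hat s/s)+\frac{\operatorname{tr}\{\Omega^{-1}(\Lambda-\hat\Lambda)^\top V^\top V(\Lambda-\hat\Lambda)\}}n+\psi(\Omega^{-1}\hat\Omega).
$$
The only critical point of $\ell$ is the nondegenerate minimum $\hat\theta$, and each sublevel set lies in a fixed compact set. Hence $\ell\ge c\min\{1,|\theta-\hat\theta|^2\}$. On compact sets, $\ell$ has bounded derivatives and $|\nabla\ell|^2\ge c\ell$.

Let $\varpi$ be the prior density in the free coordinates of each model. The unnormalised posterior density $\tilde\mu=\varpi e^{-n\ell}$ has total mass at most one.

We regard $J(\cdot)$ and $d(\cdot)$ as functions of $a$ through $\tau=b^*-a$. For $J\subseteq\{1,\dots,p\}$, put
$$
F_J=\{a:\pi_J^*+\Delta_J^*a=0\},\qquad \operatorname{nul}(J)=|J|-\operatorname{rank}\Delta^*_J.
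$$
Since $\operatorname{nul}$ is nondecreasing in $J$, the set $\{d\ge k\}$ is the union of the affine spaces $F_J$ with $\operatorname{nul}(J)\ge k$.

We use three standard inequalities.

- **Efron and Stein (1981).** Under a product measure, $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ if $f_i$ does not depend on block $i$.
- **Log-concave Poincaré (Bobkov, 1999).** A log-concave law on a convex set of diameter $r$ satisfies $\operatorname{Var}f\le Cr^2\,\mathbb E|\nabla f|^2$. This persists for densities within constant factors of a log-concave one.
- **Trace (Evans, 2010, Sections 5.5 and 5.8).** For a fixed ball and a fixed hyperplane section through its interior, the squared difference between the two means of $f$ is at most $C$ times the mean of $|\nabla f|^2$ over the ball.

## S.2 The shape of the posterior

For a model $\sigma=(L,M)$, write $J=L^c$. Call $\sigma$ *compatible* if $F_J\neq\emptyset$ and $M\supseteq M^*=\{j:\Delta^*_j\ne0\}$. For such a model define
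$$
k(\sigma)=\operatorname{nul}(J)-l\,|M\setminus M^*|,\qquad k^*=\max d,\qquad m_\sigma=\varepsilon^{k^*-k(\sigma)}.
$$
For each $u\in\mathbb R^l$, the model $\sigma_u=(J(u)^c,M^*)$ has $k(\sigma_u)=d(u)$.

For $u\in F_J$, let $x_\sigma(u)$ be the state with $a=u$ and $\theta=\theta^*$. It is affine in $u$. Write any state of $\sigma$ as $x_\sigma(u)+z$, where $u$ is the orthogonal projection of $a$ onto $F_J$. This is a fixed affine change of coordinates. Counting dimensions shows that $z$ has dimension $N_\sigma=N_0-k(\sigma)$, with $N_0$ independent of $\sigma$.

A *tube* is a set $\{|u|\le R',\,|z|\le R'\varepsilon\}$ with $R'$ fixed. Put
$$
G_\sigma=\{|u|\le\lambda,\ |z|\le\varepsilon\lambda^3\},\qquad G=\bigcup_{\sigma\text{ compatible}}G_\sigma.
$$

**Lemma 1.**

(a) *We have $\mu(G_\sigma)\asymp m_\sigma$ and $\mu(G^c)\le e^{-c\lambda^2}$. On tubes, $\tilde\mu\asymp1$ and the posterior density is $\asymp m_\sigma\varepsilon^{-N_\sigma}$. This part also holds with the hyperparameters of Theorem 2 integrated out.*

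(b) *On $G_\sigma$, $\tilde\mu\asymp e^{-\Phi(u)-Q_u(z)}$, where $\Phi$ and each $Q_u$ are convex and $0\le Q_u(z)\le C(1+n\langle u\rangle^2|z|^2)$. Within distance $\varepsilon$ of $G_\sigma$, $|\nabla\log\tilde\mu|\le C\lambda^5/\varepsilon$.*

(c) *From any state in $G$, Steps 1 and 2 each retain the current model with probability at least $1/(2p)$.*

*Proof.* (b) The map to $\theta$ is quadratic, so $\theta=\theta^*+B(u)z+O(|z|^2)$ with $|B(u)|\le C\langle u\rangle$. Within distance $\varepsilon$ of $G_\sigma$ we thus have $|\theta-\hat\theta|\le C\varepsilon\lambda^4$. Together with $|\nabla\log\varpi|\le C\lambda^2$, this gives the gradient bound.

Taylor expansion gives $n\ell=Q_u(z)+o(1)$, where
$$
Q_u(z)=\tfrac n2\,w^\top\nabla^2\ell(\hat\theta)\,w,\qquad w=\theta^*-\hat\theta+B(u)z.
$$
Also $\varpi\asymp e^{-\Phi(u)}$, where $\Phi(u)$ is the value of $|U\rho|^2/(2ns)+|a|^2/(2\omega)$ at $x_\sigma(u)$. This is convex, with $c|u|^2\le\Phi(u)\le C\langle u\rangle^2$.

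(a) Every state satisfies $\pi_J+\Delta_Ja=0$, so
$$
|\pi_J^*+\Delta_J^*a|\le C\langle a\rangle|\theta-\theta^*|.\tag{S1}
$$
In a compatible model the same bound follows for $|a-u|$. It then follows for $|z|$, because $\tau=b-a$ and $(\alpha,\beta)=\pi+\Lambda a$. On $G_\sigma$, therefore,
$$
\tilde\mu\le C\exp\{-c|u|^2-cn|z|^2/\langle u\rangle^2\}.
$$
On tubes $\tilde\mu\asymp1$. Hence $\int_{G_\sigma}\tilde\mu\asymp\varepsilon^{N_\sigma}$.

A state with $|a|\le\lambda/2$ and $|\theta-\theta^*|\le\varepsilon\lambda$ has $M\supseteq M^*$, and has $F_J\ne\emptyset$ by (S1). It thus lies in $G$. Where $|\theta-\theta^*|>\varepsilon\lambda$, we have $n\ell\ge c\lambda^2$. The set $\{|a|>\lambda/2,\ s\le2s^*\}$ has prior mass at most $e^{-c\lambda^2}$. Normalising proves (a).

For the hyperpriors, this argument needs only $\varpi\ge c$ on tubes and $\varpi\le Ce^{-c|u|^2}$ on $G$. By (1), $|\beta|\ge c$ and $|\Delta|\ge c$ on $G$. The Gaussian coefficient densities are therefore bounded there uniformly in $g_L,g_M$. Their mixtures are bounded below on tubes, since $g_L/n$ and $g_M/n$ have fixed laws. The mixed density of $(s,\Omega)$ is positive and continuous, which gives both bounds.

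(c) On $G$, some $|\beta_j|\ge c$. If $j$ is deleted from $L$ with $(\Lambda,a)$ fixed, then $|\pi_j-\pi_j^*|\ge c$ for every $\rho$. The integral of $\tilde\mu$ over $\rho$ is then at most $Ce^{-cn}$. In the current model it is at least $e^{-C\lambda^8}$. This proposal has probability $1/p$ and is rejected with probability $1-o(1)$. For Step 2, delete any $j\in M^*$. ∎

## S.3 Lower bounds

Let $k$ be an integer and let $W\supseteq\{d\ge k\}$ be a finite union of affine spaces. Disjoint affine spaces are a positive distance apart. For small fixed $r>0$, the path components of $W$ are therefore more than $6r$ apart.

For $u\in W$, choose a Lipschitz function $f_u(a)\in[0,1]$ that equals one within $2r$ of the component of $u$ and zero beyond $3r$.

**Lemma 2.** *Consider a sampler as in Theorem 2, whose initial density with respect to $\mu$ is at most $C\varepsilon^{d(u)-k^*}$. Then*
$$
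|\mathbb Ef_u(a_T)-\mathbb Ef_u(a_0)|\le C\big(T\varepsilon^{3+d(u)-k}\big)^{1/2}.
$$

*Proof.* Let $E$ be the Gibbs update containing $a$, which is an orthogonal projection in $L^2(\mu)$. Given everything else, $a$ is Gaussian with covariance at most $(Cs/n)I$ and mean
$$
\bar a=\big(H^\top H+(s/\omega)I\big)^{-1}H^\top(y-U\rho).
$$
Under either covariance prior, $\bar a$ does not depend on the block being updated. Thus $\|(I-E)f_u\|\le\|f_u(a)-f_u(\bar a)\|$.

Outside a set of posterior mass $e^{-c\lambda^2}$, we have $s\le2s^*$ and $|a-\bar a|\le r/2$. In that case $f_u(a)=f_u(\bar a)$ unless $\operatorname{dist}(\bar a,W)>r$. Conditioning on all variables except $a$ gives
$$
\|(I-E)f_u\|^2\le C\varepsilon^2\mu\{\operatorname{dist}(a,W)>r/2\}+Ce^{-c\lambda^2}\le C\varepsilon^{3+k^*-k}.
$$
The last step uses Lemma 1(a) and the fact that $k(\sigma)\ge k$ implies $F_J\subseteq W$.

Let $g_t$ be the density just before the update $E$ in sweep $t$. This update changes $\mathbb Ef_u$ by $-((I-E)g_t,(I-E)f_u)$. It lowers the squared norm of the density by $\|(I-E)g_t\|^2$. The other updates leave $\mathbb Ef_u$ unchanged and cannot raise that norm. Hence
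$$
\sum_t\|(I-E)g_t\|^2\le C\varepsilon^{d(u)-k^*},
$$
and Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 2 and the lower bound in Theorem 1.** If $D\ge1$, minimality of $D$ gives points $u,v$ in different components of $W=\{d\ge k\}$, where
$$
k=\min\{d(u),d(v)\}-D+1.
$$
If $D=0$, take distinct minimisers $u,v$ of $d$, the same formula for $k$, and $W=\{d\ge k\}\cup\{u,v\}$.

Since $f_uf_v=0$, we may assume $\mu(f_u)\le1/2$. Start from $\mu$ conditioned on
$$
\{x_{\sigma_u}(u')+z:\ |u'-u|\le r,\ |z|\le\varepsilon\}.\tag{S2}
$$
This set lies in $\mathcal K_R$, has mass $\asymp\varepsilon^{k^*-d(u)}$, and has $f_u=1$ throughout. By Lemma 2, the distance to $\mu$ after $T$ sweeps is at least $1/2-C(T\varepsilon^{2+D})^{1/2}$. By convexity the worst start in $\mathcal K_R$ does no better. ∎

**Proof of Corollary 1.** Take $u=a^*$, $k=1+\min d$ and $W=\{d\ge k\}\cup\{u\}$, which is finite. The true model is $\sigma_u$, and $3+d(u)-k=p_0+1$. By Lemmas 1(a) and 2, $\mathbb Ef_u(a_T)\to1$ for every small $r$.

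The density of the chain stays polynomially bounded, so the chain lies in $G$ with probability tending to one. On $G$ we have $\tau=b^*-a+o(1)$, which proves the first claim. Every model with $m_\sigma=1$ has $F_J$ equal to a point other than $a^*$, so Lemma 1(a) proves the second. ∎

## S.4 Proof of the upper bound in Theorem 1

### S.4.1 Burn-in

**Lemma 3.** *For each $\eta'>0$ there is $C$ such that, from any start in $\mathcal K_R$, the law after $t_0=\lceil\lambda^2\rceil$ sweeps is within $\eta'$ of a law whose $\mu$-density is at most $\bar h=e^{C\lambda^{3/2}}$.*

*Proof.* Put $\kappa=\lambda^{3/2}/n$. Call an update *regular* if it ends with $\ell$ within $2\kappa$ of its minimum over the updated block. In Steps 1 and 2, this minimum is taken in the larger of the current and proposed models.

*Updates are regular with high probability.* Start in a fixed compact set, and let $\ell_{\min}$ be the block minimum in a given model. The integral $I$ of $\tilde\mu$ over the block satisfies
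$$
n^{-C}e^{-n\ell_{\min}}\le I\le Ce^{-n\ell_{\min}}.\tag{S3}
$$
For the lower bound, integrate over a ball of radius $1/n$ about the minimiser, which lies in a fixed compact set. For the upper bound, $\varpi$ has a bounded integral over the block, because $s^{-1}$ and $\Omega^{-1}$ have all prior moments.

Likewise, the set $\{\ell>\ell_{\min}+\kappa\}$ contributes at most $Ce^{-n\ell_{\min}-n\kappa}$ to $I$. The acceptance ratio is a ratio of two such integrals. An update is therefore irregular with probability at most $n^Ce^{-\lambda^{3/2}}$.

*Movement in a sweep.* Fix a large $R'$. Say that the chain is alive at time $t$ if all previous updates were regular and $|a_0|,\dots,|a_t|\le R'$. Up to time $t_0$, regular updates raise $\ell$ by $o(1)$ in total. Hence $\theta$ stays in a compact set that does not depend on $R'$. The constants in (S4)–(S6) do not depend on $R'$ either.

Put $\gamma_t=\ell_t-\ell_{t+1}+20\kappa$ if the chain is alive at $t$ and the next sweep is regular, and $\gamma_t=0$ otherwise. A sweep has at most five updates, so $\gamma_t\ge10\kappa$ in the first case.

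On each block, $\ell-\ell_{\min}\ge c|\theta-\theta_{\min}|^2$ within the compact set. For $\rho$, $\Lambda$ or $a$, this holds because the block is an affine subspace in $(b,\pi,\Lambda)$, where $\ell$ is strongly convex. For the joint covariance block it follows from
$$
2\ell=\text{const}+|H(a-\tilde a)|^2/(ns)+\psi(\tilde s/s)+\psi(\Omega^{-1}\tilde\Omega),
$$
where tildes denote the block minimiser. For $s$ or $\Omega$ alone there is a single $\psi$ term.

Apply this bound to the states before and after each update. All values of $\theta$ in a regular sweep then lie within $C\sqrt{\gamma_t}$ of $\theta_t$. In Step 3, $a$ and $b$ change by the same amount, so
$$
|a_{t+1}-a_t|\le C\sqrt{\gamma_t}.\tag{S4}
$$

*Progress in a sweep.* The entries of $\rho,s,\Omega$ move $\theta$ along the coordinate axes of $b,\pi,s,\Omega$. The entry $\Lambda_{ji}$ moves it along $\partial_{\Lambda_{ji}}-a_i\partial_{\pi_j}$. After normalisation, one of these directions has derivative at least $c|\nabla\ell(\theta_t)|/\langle a_t\rangle$ in absolute value.

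With probability at least $1/p$, that entry belongs to the block over which regularity is defined. After a regular update, the derivative along it is $O(\sqrt\kappa)$, so at $\theta_t$ it was $O(\sqrt{\gamma_t})$. While the chain is alive, therefore,
$$
\mathbb E[\gamma_t\mid\text{past}]\ge c\,\ell_t/\langle a_t\rangle^2.\tag{S5}
$$

*The coefficient $a$ stays bounded.* Put $v_t=\ell_t+20\kappa(t_0-t)$. It decreases by $\gamma_t$ in a regular sweep, so $\sum_t\gamma_t/\sqrt{v_t}\le2\sqrt{v_0}$. By the arithmetic–geometric mean inequality and (S5), while the chain is alive,
$$
\frac{2\sqrt{\gamma_t}}{\langle a_t\rangle}\le\frac{\gamma_t}{\sqrt{v_t}}+\frac{\sqrt{v_t}}{\langle a_t\rangle^2}\le\frac{\gamma_t+C\,\mathbb E[\gamma_t\mid\text{past}]}{\sqrt{v_t}}+\sqrt{20\kappa t_0}.
$$
Summing gives
$$
\mathbb E\sum_{t<t_0}\sqrt{\gamma_t}/\langle a_t\rangle\le C.\tag{S6}
$$
By (S4), a multiple of this sum bounds the increase of $\log\langle a_t\rangle$. The chain thus stays alive except with probability $C/\log R'+o(1)$. Choose $R'$ to make this at most $\eta'/3$.

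*The density bound.* By (S5),
$$
\mathbb E[\ell_{t+1};\text{alive at }t+1]\le\big(1-c/\langle R'\rangle^2\big)\,\mathbb E[\ell_t;\text{alive at }t]+20\kappa.
$$
At time $t_0-1$ we therefore have $|a|\le R'$ and $\ell\le C\kappa$, except with probability $2\eta'/3$.

The last sweep draws every continuous coordinate once. Restricted to regular updates, it has Lebesgue density at most $n^C$ by (S3). It ends where the posterior density is at least $\tilde\mu\ge e^{-C\lambda^{3/2}}$. Conditioning on these events proves the lemma. ∎

### S.4.2 Inequalities within and between models

We decompose the state space as in Madras and Randall (2002), working on a set of high posterior mass as in Atchadé (2019).

Let $K_i$ be the kernels of the updates in a sweep. Let $E_i$ redraw the corresponding block within the current model. Each $K_i$ is reversible and $K_i=E_iK_iE_i$. For bounded $f$, define
$$
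\mathcal E_i(f)=(f,(I-K_i)f),\qquad \mathcal D(f)=\sum_i\mathcal E_i(f),\qquad Sf=\sum_i(f-E_if)^2.
$$
Then $\mu(Sf)\le\mathcal D(f)$.

In the free coordinates of a model, let $[f]_{x,\delta}$ be the Lebesgue average over the cube with centre $x$ and half-side $\delta$. Let $f_\delta$ be the convolution of $f$ with a product of copies of a fixed smooth density, scaled to $[-\delta,\delta]$. By Efron–Stein, the variance of $f$ on the cube of half-side $2\delta$ is at most $[Sf]_{x,2\delta}$. Subtracting the mean over that cube before convolving gives
$$
\delta^2|\nabla f_\delta(x)|^2+[(f-f_\delta)^2]_{x,\delta}\le C[Sf]_{x,2\delta}.\tag{S7}
$$

Fix an open ball that meets every nonempty $F_J$, and let $B_\sigma$ be its intersection with $F_J$. Let $A_\sigma f$ be the mean of $f_\varepsilon(x_\sigma(u))$ over $u\in B_\sigma$. The probability measure $A_\sigma$ is supported in a tube and has Lebesgue density at most $C\varepsilon^{-N_\sigma}$. By Lemma 1(a),
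$$
A_\sigma\le C\mu/m_\sigma.\tag{S8}
$$
Fix a maximiser $u_*$ of $d$, and write $A_*=A_{\sigma_{u_*}}$.

**Lemma 4.** *With $T_1=n\lambda^C$ and $T_2=Cn^{1+D/2}$, every compatible $\sigma$ satisfies*
$$
\int_{G_\sigma}(f-A_\sigma f)^2d\mu\le T_1\mathcal D(f),\qquad m_\sigma(A_\sigma f-A_*f)^2\le T_2\mathcal D(f).\tag{S9}
$$

*Proof. Within a model.* Take $\delta=\varepsilon\lambda^{-5}$. By Lemma 1(b), the posterior density varies by a bounded factor on cubes of side $O(\delta)$ near $G_\sigma$. Integrate (S7) against $\mu$ over all $x$ within sup-distance $\delta$ of $G_\sigma$. This gives
$$
\int_{G_\sigma}\big\{\delta^2|\nabla f_\delta|^2+(f-f_\delta)^2\big\}d\mu\le C\mathcal D(f).\tag{S10}
$$

Given $u$, the law of $z$ on $G_\sigma$ is comparable to a log-concave law on a ball of radius $\varepsilon\lambda^3$. On the core $O_\sigma=\{|u|\le\lambda,\ |z|\le\varepsilon/\lambda\}$ we have $Q_u\le C$. Since $Q_u\ge0$ everywhere, the core has conditional probability at least $\lambda^{-C}$. The Poincaré inequality in $z$ thus gives, for any constant $w$,
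$$
\int_{G_\sigma}(f_\delta-w)^2d\mu\le\lambda^C\Big\{\varepsilon^2\int_{G_\sigma}|\nabla f_\delta|^2d\mu+\int_{O_\sigma}(f_\delta-w)^2d\mu\Big\}.
$$
The core is convex, and its density is comparable to a multiple of $e^{-\Phi(u)}$. Hence
$$
\min_w\int_{O_\sigma}(f_\delta-w)^2d\mu\le C\lambda^2\int_{O_\sigma}|\nabla f_\delta|^2d\mu.\tag{S11}
$$
With (S10), this gives $\int_{G_\sigma}(f-w)^2d\mu\le n\lambda^C\mathcal D(f)$ for some $w$. By (S8) and Jensen's inequality, we may replace $w$ by $A_\sigma f$.

*Neighbouring models.* Suppose a compatible $\sigma'$ is obtained from $\sigma$ by deleting one variable from $L$ or $M$. Then $B_{\sigma'}$ has codimension $\chi\in\{0,1\}$ in $B_\sigma$. Put $g_\sigma(u)=f_\varepsilon(x_\sigma(u))$.

The bound (S8) also holds with uniform averages over cubes of half-side $2\varepsilon$. By (S7), the mean of $|\nabla g_\sigma|^2$ over $B_\sigma$ is therefore at most $Cn\mathcal D(f)/m_\sigma$. By the trace inequality, the same bound holds for the squared difference between the means of $g_\sigma$ over $B_\sigma$ and $B_{\sigma'}$. That difference is zero if $\chi=0$.

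To compare $g_\sigma$ with $g_{\sigma'}$, draw $u$ uniformly from $B_{\sigma'}$. Draw $x$ and $x'$ from the smoothing densities about $x_\sigma(u)$ and $x_{\sigma'}(u)$, equal outside the affected block and independent inside it. Let this block have dimensions $r>r'$ in the two models. The joint density of $x$ and the new block is at most $C\varepsilon^{-N_\sigma-\chi-r'}$.

The block integrals of $\tilde\mu$ satisfy $I\le C\varepsilon^r$ and $I'\le C\varepsilon^{r'}$, since the integrands are bounded Gaussians with precision at least $cn$. The transition density from $x$ to $x'$ is consequently
$$
\frac1p\min\Big\{1,\frac{I'}I\Big\}\frac{\tilde\mu(x')}{I'}=\frac{\tilde\mu(x')}{p\max\{I,I'\}}\ge c\,\varepsilon^{-r'}.
$$
The law of $(x,x')$ is thus at most $C\varepsilon^{-\chi}m_\sigma^{-1}\mu(dx)K_i(x,dx')$. By Jensen's inequality, the mean of $(g_\sigma-g_{\sigma'})^2$ over $B_{\sigma'}$ is at most $C\varepsilon^{-\chi}\mathcal D(f)/m_\sigma$. Altogether,
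$$
\min\{m_\sigma,m_{\sigma'}\}(A_\sigma f-A_{\sigma'}f)^2\le Cn^{\chi}\mathcal D(f).\tag{S12}
$$

*Paths of models.* Given $\sigma$, choose $u\in F_J$. Shrink $M$ to $M^*$ and enlarge $J$ to $J(u)$, one element at a time. This reaches $\sigma_u$ without lowering $k(\cdot)$.

Next take a continuous path from $u$ to $u_*$ on which $d\ge d(u)-D$. Every point $v$ has a neighbourhood on which $J(\cdot)\subseteq J(v)$. By connectedness, there is a finite sequence of points on the path, from $u$ to $u_*$, whose consecutive sets $J(\cdot)$ are nested. Interpolate between these sets by single flips.

All the resulting models are compatible and have $m\ge m_\sigma\varepsilon^D$, because $\operatorname{nul}$ is monotone. The sequence does not depend on $n$. Summing (S12) along it proves the second inequality in (S9). ∎

### S.4.3 Convergence in total variation

A direct $L^2$ argument would lose a factor $\log\bar h$ on $T_2$. We avoid this by estimating truncations of the density, an idea from parabolic equations with measure data (Boccardo and Gallouët, 1989). The first step below is a localised form of the scan comparison in Kwon et al. (2026).

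**Lemma 5.** *Suppose (S9) holds and $K_i(x,\cdot)\ge cE_i(x,\cdot)$ for all $i$ and all $x\in G$. From an initial density at most $\bar h$, the distance to $\mu$ after $T\le n^C$ sweeps is at most*
$$
C\big\{\varepsilon+\lambda^2T_1/T+\sqrt{(T_1+T_2)/T}\big\}.
$$

*Proof. Comparison with a full sweep.* The quantity $\|f\|^2-\|K_if\|^2$ is at least $\|f-E_if\|^2$. It also equals $\int\operatorname{Var}_{K_i(x,\cdot)}(f)\,d\mu$, which is at least $c\int_G(E_if-K_if)^2d\mu$. Hence
$$
2\mathcal E_i(f)=\|f-K_if\|^2+\|f\|^2-\|K_if\|^2\le C\big(\|f\|^2-\|K_if\|^2\big)+C\|f\|_\infty^2\mu(G^c).
$$
Let $P^*$ be the adjoint of the sweep kernel, so that densities evolve by $h_{t+1}=P^*h_t$. Apply the last bound to $f_0=f$ and the successive images $f_i=K_if_{i-1}$, which end at $P^*f$. Since $\mathcal E_i(f)\le2\mathcal E_i(f_{i-1})+4\|f-f_{i-1}\|^2$, telescoping yields
$$
\mathcal D(f)\le C\big(\|f\|^2-\|P^*f\|^2\big)+C\|f\|_\infty^2\mu(G^c).\tag{S13}
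$$

*Truncation.* For $1\le r\le\bar h$, let $\phi(v)=\int_0^v(1-w/r)_+\,dw$. Direct integration shows
$$
\phi(v)+\phi'(v)(w-v)-\phi(w)\ge(w\wedge r-v\wedge r)^2/(2r).
$$
Take $v=P^*h_t(x)$ and $w=h_t(x')$, and integrate against $\mu(dx)P^*(x,dx')$. This gives
$$
\mu(\phi(h_{t+1}))-\mu(\phi(h_t))\ge\frac{\|h_t\wedge r\|^2-\|P^*(h_t\wedge r)\|^2}{2r}.
$$
Now $0\le\mu(\phi(h_t))\le1$ and $T\bar h\mu(G^c)\to0$. By (S13),
$$
\frac1T\sum_{t<T}\mathcal D(h_t\wedge r)\le\frac{Cr}T.\tag{S14}
$$

*Large values.* By (S8), we can choose $r_\sigma=C_0/m_\sigma$ so that $A_\sigma h\le r_\sigma/2$ for every probability density $h$. For $r\ge r_\sigma$, the first inequality in (S9) gives
$$
\mu(G_\sigma\cap\{h_t>r\})\le4T_1\mathcal D(h_t\wedge r)/r^2.
$$
Integrate over $r\in[r_\sigma,\bar h]$ and use (S14). The average over $t<T$ of $\int_{G_\sigma}(h_t-r_\sigma)_+d\mu$ is at most $C\lambda^2T_1/T$.

*Remaining values.* Put $f=h_t\wedge r_\sigma$. By (S9) and Cauchy–Schwarz,
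$$
\int_{G_\sigma}|f-A_*f|\,d\mu\le C\sqrt{m_\sigma(T_1+T_2)\mathcal D(f)}.
$$
By (S14), its average over $t<T$ is at most $C\sqrt{(T_1+T_2)/T}$.

Let $c_t=A_*(h_t\wedge C_0)$. If $m_\sigma=1$, then $A_*f=c_t$. Otherwise $m_\sigma\le\varepsilon$ and both numbers lie in $[0,C_0]$, so replacing $A_*f$ by $c_t$ costs $O(\varepsilon)$. The set $G^c$ contributes at most $(\bar h+C_0)\mu(G^c)=o(\varepsilon)$.

Thus $\int|h_t-c_t|\,d\mu$ obeys the stated bound for some $t<T$. Finally, $\int|h_t-1|\,d\mu\le2\int|h_t-c_t|\,d\mu$, and the distance to $\mu$ is nonincreasing in $t$. ∎

Lemmas 1(c) and 4 verify the hypotheses of Lemma 5. After the burn-in of Lemma 3 with $\eta'=\eta/2$, take $T$ to be a large multiple of $\lambda^2T_1+T_2$. This completes the proof of Theorem 1. ∎

## S.5 Proof of Theorem 3

Lemma 3 applies to the initial sweeps. Define $K_i$, $E_i$ and $\mathcal D$ from the blocked sweep, so that $E_1$ redraws $(\rho,a)$. The condition $K_i\ge cE_i$ on $G$ follows from $q(L,L)>0$ and Lemma 1(c). For the upper bounds it remains to find $T_1$ and $T_2$.

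Put $g=E_1f$. Then $\|f-g\|^2\le\mathcal D(f)$, and hence $\mathcal D(g)\le C\mathcal D(f)$. By (S8), it suffices to prove (S9) for $g$. Within a model, $g$ depends only on $\xi=(\Lambda,s,\Omega)$.

*Within a model.* The function $g_\delta$ depends on $z$ but not on $u$. On $O_\sigma$, the posterior is comparable to a product measure that is uniform in $z$. The factor $\lambda^2$ in (S11) can therefore be replaced by $\varepsilon^2$. The proof of Lemma 4 then gives $T_1=\lambda^C$.

*Between models.* Let $\sigma,\sigma'$ be compatible, with the same $M$ and with $q(L,L')>0$. Under $A_\sigma$ and $A_{\sigma'}$, the variable $\xi$ has the same law. This law has density at most $C\varepsilon^{-\dim\xi}$ and is supported within $C\varepsilon$ of $\xi^*$.

Integrating Lemma 1(a) over a tube shows that the marginal posterior density of $(\sigma,\xi)$ there is at least $cm_\sigma\varepsilon^{-\dim\xi}$, and likewise for $\sigma'$. The Metropolis flow between the models is $q(L,L')$ times the smaller of the two marginal densities. Hence
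$$
\min\{m_\sigma,m_{\sigma'}\}(A_\sigma g-A_{\sigma'}g)^2\le C\mathcal D(g).
$$
For flips of $M$, the same bound is (S12) with $\chi=0$.

With single flips, the paths of Lemma 4 give $T_2=Cn^{D/2}$. With global proposals, shrink $M$ to $M^*$ and then jump directly to $\sigma_{u_*}$, which gives $T_2=C$. Lemma 5 proves both upper bounds.

*Lower bound for single flips.* Let $D\ge1$, and take $u,v,k,W$ as in the proof of Theorem 2. Let $\mathcal J_u$ contain the sets $J$ for which $\operatorname{nul}(J)\ge k$ and $F_J$ is a nonempty subset of the component of $u$. Define $\mathcal J_v$ likewise. These families are disjoint, so we may assume $\mu(L^c\in\mathcal J_u)\le1/2$. Start from $\mu$ conditioned on (S2).

Sets that differ by one flip have nested spaces $F_J$. To leave $\mathcal J_u$, the chain must therefore visit a set $J$ with $F_J=\emptyset$ or $\operatorname{nul}(J)<k$. By Lemma 1(a), such sets have posterior probability at most $C\varepsilon^{k^*-k+1}$.

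The density of the chain never exceeds $C\varepsilon^{d(u)-k^*}$. It thus leaves $\mathcal J_u$ within $T$ sweeps with probability at most $CT\varepsilon^D$. The distance to $\mu$ is at least $1/2-CT\varepsilon^D$, which gives $t_{\rm mix}\ge cn^{D/2}$. ∎
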